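\documentclass{article}
\usepackage{amssymb, fullpage}
\usepackage{amsmath, amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{On the Complexity of Minimum Latency Scheduling on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the minimum latency scheduling (MLS) problem with arbitrary power levels is NP-hard in the physical (SINR) model. The problem asks for the least number of rounds in which a given collection of wireless messages can be delivered.

Lin and Schalekamp proved this for nodes in the Euclidean plane and path loss exponents $\alpha\geq 3$, by a reduction from planar graph coloring. We reduce from bin packing instead, with one message for each item and two for each bin. The proof works for every fixed $\alpha>0$, with all nodes on a line, no noise and unit thresholds, and it raises the inapproximability bound from $\frac43$ to $\frac32$. The reduction is many-one for rational $\alpha$, and is a Turing reduction for irrational $\alpha$.
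\end{abstract}

\section{Introduction}
This paper gives a simple reduction to the minimum latency scheduling (MLS) problem. An instance of MLS is a collection of messages between points of the Euclidean plane. Each message must be given a round and a power level so that its Signal to Interference-plus-Noise Ratio (SINR) exceeds a threshold, and as few rounds as possible should be used. Lin and Schalekamp~\cite{LS12} proved that for every path loss exponent $\alpha\geq3$ this problem is NP-hard, and NP-hard to approximate within a factor less than $\frac43$, even with no noise and unit thresholds. We prove the same for every fixed $\alpha>0$, for nodes on a line, and with $\frac32$ in place of $\frac43$. This also answers their question about exponents close to $2$. For rational $\alpha$ our reduction is many-one. For irrational $\alpha$, which need not even be computable, it is a polynomial time Turing reduction.

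The obstacle to a reduction from a packing problem is that, with unrestricted powers, a message has no definite size: it can speak more softly, and the messages it disturbs can speak more loudly. Our observation is that two messages that are {\em barely} able to share a round remove both freedoms. Their senders act as background noise, and their receivers tolerate only a small amount of additional power. Both effects scale with the power of the pair, which therefore cancels. What is left is a knapsack constraint.

\subsection{Previous Work}
The physical model is due to Gupta and Kumar~\cite{GK00}. The complexity of MLS with arbitrary powers was posed as an open problem in~\cite{LRW08}. Goussevskaia, Oswald and Wattenhofer~\cite{GOW07} had shown NP-hardness for fixed powers by a reduction from the partition problem, in which messages that cannot share a round serve as bins and interference serves as item size. We take this outline from them. Tonoyan~\cite{T11} used the same outline to obtain the bound $\frac32$ for linear power assignments in certain metric spaces. Katz, V\"olker and Wagner~\cite{KVW10} proved NP-hardness when powers can be chosen between given lower and upper bounds. Our addition is the pair of messages that makes the outline work without any restriction on the powers.

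The result closest to ours is that of Lin and Schalekamp~\cite{LS12}. They draw a planar graph on a grid, replace its vertices, edges and bends by gadgets, and bound the interference numerically at several types of receivers. The proof below needs no drawing, case analysis or numerical summation. It shares two elementary devices with theirs: repeating a message so that it occupies several rounds, and combining SINR inequalities so that the powers cancel.

Their construction has features beyond their stated result that ours does not reproduce. It does not depend on $\alpha$, its messages have nearly equal lengths, and it has three rounds and polynomially bounded coordinates at the same time. We obtain hardness for any fixed number $T\geq2$ of rounds with coordinates written in binary, and for polynomially bounded coordinates when $T$ is part of the input.

On the algorithmic side, for the plane and $\alpha>2$, Kesselheim~\cite{K11} gives an approximation factor logarithmic in the number of messages. Halld\'orsson and Tonoyan~\cite{HT15} give the factor $O(\log^*\Delta)$, where $\Delta$ is the ratio of the largest to the smallest message length.

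\subsection{Outline}
Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:overview} explains the idea of the reduction. Section~\ref{sec:reduction} contains the construction and the proof of the main result, except for a rounding step, which is in the Appendix. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}
\label{sec:pre}
\subsection{Minimum Latency Scheduling Problem}
A {\em message} is a pair $(s,r)$ of distinct points with rational coordinates, called its sender and its receiver. Its {\em length} is the Euclidean distance $d(s,r)$. As in~\cite{LS12}, the input is a multiset of messages. A {\em $T$ round solution} partitions it into $T$ feasible parts, and the objective is to minimize $T$. All our points lie on the $x$-axis, so we write them as numbers.

\subsection{Physical Model (SINR Model)}
A sender using power $p$ delivers $p/d^\alpha$ at distance $d$, where the path loss exponent $\alpha>0$ is a constant. A collection of messages $(s_i,r_i)$ is {\em feasible} if there are powers $p_i>0$ with
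\[
\frac{p_i}{d(s_i,r_i)^\alpha}>\beta_i\Bigl(\nu_i+\sum_{j\neq i}\frac{p_j}{d(s_j,r_i)^\alpha}\Bigr)\qquad\text{for all } i.
\]
Here $\beta_i\geq1$ is the threshold and $\nu_i\geq0$ is the noise at $r_i$. The left hand side is the {\em signal}, and the sum is the {\em interference}. Two messages with the same sender cannot share a round, since each would need more power than the other. In particular this holds for two copies of one message.

\subsection{No Noise, Unit Threshold}
We take $\nu_i=0$ and $\beta_i=1$ throughout, as in~\cite{LS12}, so a message succeeds exactly when its signal exceeds its interference. Hardness of this special case implies hardness of the general problem. Note that feasibility is now unaffected when all coordinates are multiplied by the same positive number.

\section{High Level Overview of the Reduction}
\label{sec:overview}
In the bin packing problem we are given positive integers $a_1,\dots,a_n\leq B$ and $T\leq n$, and we ask whether the $n$ items can be split into $T$ bins so that the sizes $a_j$ in each bin sum to at most $B$. We use two classical facts~\cite{GJ79}, and no other outside results.
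\begin{itemize}
\item Bin packing is NP-hard for every fixed $T\geq2$. (The case $T=2$ contains \textsc{Partition}. For larger $T$, add $T-2$ items of size $B$.)
\item When $T$ is part of the input, it is NP-hard even if $B$ is bounded by a fixed polynomial in $n$. (It contains \textsc{3-Partition}.)
\end{itemize}

An item will be a very short message near the origin. A bin will be the pair of messages $(-L,-1)$ and $(L,1)$, for a large $L$:
\[
\underset{-L}{\bullet}\xrightarrow{\hspace{3.5cm}}\underset{-1}{\bullet}
\qquad\underset{\text{items}}{\scriptstyle\to\ \to\ \to}\qquad
\underset{1}{\bullet}\xleftarrow{\hspace{3.5cm}}\underset{L}{\bullet}
\]
Informally, suppose that both long messages use power $L^\alpha$. At each of their receivers, the signal exceeds the interference from the other long message by only about $2\alpha/L$, so this is all the power that the items may use together. On the other hand, the long messages cause interference about $2$ near the origin, so an item of length $\ell_j$ needs power about $2\ell_j^\alpha$. A set of items should thus fit into the round when $\sum_j\ell_j^\alpha$ is below roughly $\alpha/L$. The next section makes this precise, for all choices of powers.

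\section{Reduction}
\label{sec:reduction}
Fix an integer $k$ with $1/k\leq\alpha\leq k$. Given a bin packing instance, set
\[
N=36(k+1)nB,\qquad \eps=1/N,\qquad K=N^{2k+2}.
\]
All errors in the analysis are measured by the single factor $u=(1-\eps)^{-\alpha-1}>1$. Since $1+\eps\leq1/(1-\eps)$,
\begin{equation}\label{eq:near}
t^{-\alpha},\ t^{-\alpha-1}\in[1/u,\,u]\qquad\text{whenever } |t-1|\leq\eps .
\end{equation}
Bernoulli's inequality gives $u^{-9}\geq1-9(\alpha+1)\eps\geq1-\frac1{4B}$, and hence
\begin{equation}\label{eq:u}
u^9\leq1+\frac1{3B}.
\end{equation}

\subsection{Item Gadget}
Item $j$ is represented by one message, from $2(j-1)\eps^2$ to $2(j-1)\eps^2+\ell_j$, where $0<\ell_j\leq\eps^2$. Whatever the lengths $\ell_j$ are, all these nodes lie in $[0,\eps]$, and nodes of different items are at least $\eps^2$ apart. The {\em weight} of an item message of length $\ell$ is
\[
w(\ell)=K\ell^\alpha/\alpha .
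\]
We would like item $j$ to have weight $a_j$, but the length $(\alpha a_j/K)^{1/\alpha}$ has to be rounded. This is done by binary search in the Appendix.

\begin{lemma}[Item weights]\label{lem:item}
There are lengths $\ell_j\in(0,\eps^2]$, all multiples of $h=\eps^{k(2k+3)+1}$, with
\[
a_j/u^5\leq w(\ell_j)\leq u^5a_j .
\]
For rational $\alpha$ they can be computed in polynomial time. For any real $\alpha>0$ they can be computed in polynomial time with an oracle that decides whether an MLS instance on a line has a $T$ round solution.
\end{lemma}

\subsection{Bin Gadget}
For a rational $x\in[1,B+1]$, the {\em bin gadget of capacity $x$} consists of the messages $(-L,-1)$ and $(L,1)$, where $L=K/x$. Because $kx\leq N$, we have
\begin{equation}\label{eq:L}
1/L\leq\eps\qquad\text{and}\qquad\alpha/L\leq\eps^{2k+1}\leq\eps^{2\alpha+1}.
\end{equation}

\begin{lemma}[Bin capacity]\label{lem:bin}
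Let $S$ be a set of item messages, with arbitrary lengths in $(0,\eps^2]$ and total weight $w(S)$. Consider the round consisting of $S$ and the bin gadget of capacity $x$.
\begin{enumerate}
\item[(a)] If the round is feasible, then $w(S)<u^3x$.
\item[(b)] If $w(S)<x/u^4$, then the round is feasible.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the powers of the bin senders as $PL^\alpha$ and $P'L^\alpha$, and the power of item $j$ as $p_j$. Let
\[
Q=\sum_{j\in S}p_j,\qquad W=\sum_{j\in S}\ell_j^\alpha=\frac{\alpha}{L}\cdot\frac{w(S)}{x}.
\]
The items lie in $[0,\eps]$. So by~\eqref{eq:near}, the bin senders together deliver between $(P+P')/u$ and $u(P+P')$ to each item receiver, and the item senders together deliver between $Q/u$ and $uQ$ to each bin receiver.

A bin sender with power $L^\alpha$ delivers $c=(1-1/L)^{-\alpha}$ to its own receiver, and $c'=(1+1/L)^{-\alpha}$ to the other bin receiver. By the mean value theorem, $c-c'=(2\alpha/L)\,t^{-\alpha-1}$ for some $t$ with $|t-1|\leq1/L\leq\eps$. Thus
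\[
\frac{2\alpha}{uL}\leq c-c'\leq\frac{2u\alpha}{L}.
\]

(a) The bin messages succeed, so $Pc>P'c'+Q/u$ and $P'c>Pc'+Q/u$. Adding these gives
\[
(P+P')(c-c')>2Q/u .
\]
Each item message succeeds, so $p_j>\ell_j^\alpha(P+P')/u$. Summing over $S$ gives
\[
Q\geq(P+P')W/u .
\]
We combine the two inequalities and cancel $P+P'$ to get $W<u^2(c-c')/2\leq u^3\alpha/L$, that is, $w(S)<u^3x$.

(b) Now $W<\alpha/(u^4L)$. Choose $P=P'=1$ and $p_j=2u^2\ell_j^\alpha$, so that $Q=2u^2W$. The bin messages succeed, because
\[
uQ=2u^3W<\frac{2\alpha}{uL}\leq c-c' .
\]
Each item message has signal $2u^2$. The other item senders are at least $\eps^2$ away from its receiver, and $W\leq\eps^{2\alpha+1}$ by~\eqref{eq:L}. Its interference is therefore at most
\[
2u+Q/\eps^{2\alpha}\leq2u^2(1/u+\eps)<2u^2,
\]
where the last step uses $1/u<1-\eps$.
\end{proof}

\subsection{Combining the Item and Bin Gadgets}
The MLS instance consists of the $n$ item messages, with the lengths of Lemma~\ref{lem:item}, and $T$ copies of each of the two messages of the bin gadget of capacity $B+\frac12$.

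\begin{proposition}\label{prop:main}
The items can be packed into $T$ bins if and only if this instance has a $T$ round solution.
\end{proposition}
\begin{proof}
Given a packing, form one round for each bin, consisting of its items and one copy of the bin gadget. By~\eqref{eq:u}, the items in a round have total weight at most $u^5B\leq(B+\frac13)/u^4<(B+\frac12)/u^4$. The round is feasible by Lemma~\ref{lem:bin}(b).

Conversely, take a $T$ round solution. Copies of a message cannot share a round, so every round contains exactly one copy of each of the two bin messages. By Lemma~\ref{lem:bin}(a) and~\eqref{eq:u}, the set $S$ of items in any round satisfies
\[
\sum_{j\in S}a_j\leq u^5w(S)<u^8\Bigl(B+\frac12\Bigr)\leq\Bigl(1+\frac1{3B}\Bigr)\Bigl(B+\frac12\Bigr)\leq B+1 .
\]
The sum is an integer, so it is at most $B$. Hence the rounds define a packing.
\end{proof}

\begin{theorem}
Fix a real $\alpha>0$, and consider MLS with arbitrary power levels, no noise, unit thresholds and all nodes on a line. The following problems are NP-hard, under many-one reductions if $\alpha$ is rational and under Turing reductions otherwise:
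\begin{enumerate}
\item[(i)] for any fixed $T\geq2$, deciding whether there is a $T$ round solution, with coordinates given in binary;
\item[(ii)] the same question with $T$ in the input, and with integer coordinates bounded by a polynomial in the number of messages.
\end{enumerate}
In particular, MLS in the Euclidean plane is NP-hard, and unless $\mathrm{P}=\mathrm{NP}$ it cannot be approximated in polynomial time within any factor less than $\frac32$.
\end{theorem}
\begin{proof}
Our instance has $n+2T$ messages. Multiplying its coordinates by $(2B+1)/h$ makes them integers of absolute value at most $2K/h=(nB)^{O(1)}$. So (i) and (ii) follow from Lemma~\ref{lem:item}, Proposition~\ref{prop:main} and the two facts about bin packing in Section~\ref{sec:overview}. An algorithm with approximation factor less than $\frac32$ uses at most two rounds exactly when two rounds suffice, so it solves (i) for $T=2$.
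\end{proof}

\section{Open Problems}
\label{sec:open}
For a fixed number of rounds, our hard instances have exponentially large coordinates. We do not know whether the two round problem, on a line or in the plane, remains NP-hard when the coordinates are polynomially bounded integers.

The bound $\frac32$ comes from distinguishing two rounds from three, and does not rule out better factors for instances that need many rounds. The question in~\cite{LS12} of whether MLS has a constant factor approximation algorithm is not settled by our reduction.

\appendix
\section{Proof of the Item Weights Lemma}
Lemma~\ref{lem:bin} was proved for arbitrary lengths, so we may use it here.

\begin{proof}[Proof of Lemma~\ref{lem:item}]
Fix $j$. We first give a test for lengths $\ell\in(0,\eps^2]$ that accepts whenever $w(\ell)<a_j/u^4$, and rejects whenever $w(\ell)\geq u^3a_j$.
\begin{itemize}
\item If $\alpha$ is rational with denominator $q$, accept when $w(\ell)\leq a_j$. This is the comparison $\ell^{q\alpha}\leq(\alpha a_j/K)^q$ of two rational numbers.
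\item For arbitrary $\alpha$, take item message $j$ with length $\ell$ and the bin gadget of capacity $a_j$, and accept when these three messages are feasible together. This test has the required property by Lemma~\ref{lem:bin}. To carry it out, ask the oracle whether $T$ copies of each of the three messages have a $T$ round solution. For $\ell$ a multiple of $h$, scaling by $a_j/h$ makes the coordinates of this query integers of absolute value at most $K/h$.
\end{itemize}

Now consider the multiples of $h$ from $Nh=\eps^{k(2k+3)}$ to $\eps^2$. Since $1/k\leq\alpha\leq k$, and $u^4\leq\frac43$ by~\eqref{eq:u},
\[
w(Nh)\leq kK\eps^{2k+3}=k\eps<a_j/u^4
\qquad\text{and}\qquad
w(\eps^2)\geq K\eps^{2k}/k=N^2/k\geq u^3a_j .
\]
So the first of these lengths is accepted and the last is rejected. Run a binary search that keeps an accepted lower end and a rejected upper end. After $O(\log N)$ tests, on numbers of $O(\log N)$ bits, it finds an accepted length $\ell_j$ such that $\ell_j+h$ is rejected. Acceptance gives $w(\ell_j)<u^3a_j$, and rejection gives $w(\ell_j+h)\geq a_j/u^4$. Finally, $\ell_j\geq Nh$ implies $\ell_j+h\leq(1+\eps)\ell_j$, so by~\eqref{eq:near} we have $w(\ell_j)\geq w(\ell_j+h)/u\geq a_j/u^5$.
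\end{proof}

\end{document}
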